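# A Short Proof of Variance Reduction in Super-Bit Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Super-Bit locality-sensitive hashing (SBLSH) estimates the angle between two vectors from the signs of random projections that have been orthogonalized in batches. Ji, Li, Yan, Zhang and Tian showed that the estimate is unbiased and that, for angles in $(0,\pi/2]$, its variance decreases strictly with the batch size. In this work we give a short, self-contained proof for every angle in $(0,\pi)$. Its main step is one line of linear algebra: projecting two vectors at a non-obtuse angle onto a hyperplane that separates them makes the angle smaller. No coordinates are chosen and no density or integral is computed. A separate calculation bounds the variance reduction from above and below.

## 1 Introduction

Binary locality-sensitive hashing replaces data vectors by short codes whose Hamming distances reflect the geometry of the data. The smaller the variance of these distances, the fewer bits are needed for a given accuracy.

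### 1.1 Hashing for Angular Similarity

Throughout, $d\ge2$. For nonzero $x,y\in\mathbb R^d$, let $\theta_{x,y}\in[0,\pi]$ be their angle. Put $h_v(x)=1$ if $\langle v,x\rangle\ge0$, and $h_v(x)=0$ otherwise.

Sign-random-projection LSH (SRP-LSH) [1] encodes $x$ by $h_{v_1}(x),\dots,h_{v_K}(x)$, where the $v_i\sim\mathcal N(0,I_d)$ are independent. For two data vectors $a,b$, each bit differs with probability $p=\theta_{a,b}/\pi$ [3]. The Hamming distance therefore has mean $Kp$ and variance $Kp(1-p)$.

Ji et al. [4] proved that orthogonalizing the $v_i$ in batches preserves the mean and, when $\theta_{a,b}\in(0,\pi/2]$, lowers the variance. The difficulty is to show that two disagreements within a batch are negatively correlated. This is their Lemma 6, whose proof they describe as long and defer to a supplement. Later treatments appear in [5, 2].

In the next section we prove the whole result from first principles. The idea is to apply the Gram–Schmidt projection to the data instead of to the random vector. The second bit then becomes an ordinary SRP-LSH bit of the projected data, and it only remains to compare two inner products.

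## 2 Super-Bit Hashing

Fix a **depth** $1\le N\le d$ and a code length $K=NL$. One batch is obtained by drawing independent $v_1,\dots,v_N\sim\mathcal N(0,I_d)$ and applying the Gram–Schmidt process, which almost surely yields orthonormal vectors $w_1,\dots,w_N$. SBLSH concatenates the bits $h_{w_i}(x)$ of $L$ independent batches. Depth $N=1$ is SRP-LSH.

Fix nonzero data vectors $a,b$. Positive scaling does not affect the codes, so we take $\|a\|=\|b\|=1$. Write $\theta=\theta_{a,b}$ and $p=\theta/\pi$. Within a batch, let $X_i$ be the indicator of $h_{w_i}(a)\ne h_{w_i}(b)$. Let $D_{N,K}$ be the Hamming distance between the two full codes.

### 2.1 Unbiased Estimate

We need two standard facts, and include their proofs.

**Lemma 1** ([3], Lemma 3.2). *If $v\sim\mathcal N(0,I_d)$ and $x,y\ne0$, then $\Pr[h_v(x)\ne h_v(y)]=\theta_{x,y}/\pi$.*

*Proof.* The projection of $v$ onto a plane containing $x$ and $y$ has a uniform direction. The directions for which the bits differ form two opposite arcs, each of length $\theta_{x,y}$. $\square$

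**Lemma 2.** *The joint law of $w_1,\dots,w_N$ is unchanged by permuting them.*

*Proof.* By drawing extra vectors we may assume $N=d$, so that $W=[w_1,\dots,w_d]$ is an orthogonal matrix. A fixed orthogonal matrix $Q$ preserves the Gaussian law and commutes with Gram–Schmidt, so $QW$ has the law of $W$. In particular, the rows of $W$ are exchangeable.

Let $U$ be an independent copy of $W$. Conditioning on the left factor shows that $U^TW$ and its transpose $W^TU$ both have the law of $W$. This law is thus invariant under transposition, and the columns are exchangeable too. $\square$

**Theorem 1.** *For every $\theta\in[0,\pi]$, we have $\mathbb E[X_i]=p$ for all $i$, and hence $\mathbb E[D_{N,K}]=K\theta/\pi$.*

*Proof.* By Lemma 2, $w_i$ has the law of $w_1=v_1/\|v_1\|$. Apply Lemma 1. $\square$

### 2.2 Variance

For a batch with $N\ge2$, put $c=\mathrm{Cov}(X_1,X_2)$. This involves only $v_1$ and $v_2$, so it does not depend on $N$. The next lemma is the main step.

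**Lemma 3.** *If $0<\theta<\pi$, then $c<0$. Equivalently, $\Pr[X_2=1\mid X_1=1]<p$.*

*Proof.* Replacing $b$ by $-b$ turns $\theta$ into $\pi-\theta$ and, almost surely, each $X_i$ into $1-X_i$. This preserves $c$, so we may assume $\langle a,b\rangle\ge0$.

Let $P=I-w_1w_1^T$. The vector $w_2$ is a positive multiple of $Pv_2$, and $\langle Pv_2,x\rangle=\langle v_2,Px\rangle$. Hence
$$h_{w_2}(x)=h_{v_2}(Px).\tag{1}$$
On the event $X_1=1$ we almost surely have $\langle w_1,a\rangle\langle w_1,b\rangle<0$, and so
$$\langle Pa,Pb\rangle=\langle a,b\rangle-\langle w_1,a\rangle\langle w_1,b\rangle>\langle a,b\rangle\ge0.\tag{2}$$
Thus $Pa$ and $Pb$ are nonzero. Their norms are at most $1$, so $\cos\theta_{Pa,Pb}\ge\langle Pa,Pb\rangle>\cos\theta$. Since $v_2$ is independent of $w_1$, (1) and Lemma 1 give
$$\Pr[X_2=1\mid w_1]=\frac{\theta_{Pa,Pb}}{\pi}<p\qquad\text{almost surely on }\{X_1=1\}.\tag{3}$$
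This event is determined by $w_1$ and has probability $p>0$. Averaging over it gives $\mathbb E[X_1X_2]<p^2$. $\square$

**Theorem 2.** *For $1\le N\le d$ and $K=NL$,*
$$\mathrm{Var}[D_{N,K}]=Kp(1-p)+K(N-1)c.\tag{4}$$

*Proof.* By Theorem 1 and Lemma 2, the sum $X_1+\dots+X_N$ has variance $Np(1-p)+N(N-1)c$. The $L$ batches are independent, so their variances add. $\square$

**Corollary 1.** *Let $0<\theta<\pi$. If $1\le N_2<N_1\le d$ and both depths divide $K$, then $\mathrm{Var}[D_{N_1,K}]<\mathrm{Var}[D_{N_2,K}]$. In particular, SBLSH of any depth $N\ge2$ has strictly smaller variance than SRP-LSH of the same code length.*

*Proof.* By Lemma 3, the right side of (4) is strictly decreasing in $N$. $\square$

### 2.3 Discussion

This completes the proof of every theorem and corollary of [4]. To recover the variance formula in the form stated there, put $p_{2,1}=\Pr[X_2=1\mid X_1=1]$. Then $c=p(p_{2,1}-p)$, and (4) with $K=N$ reads
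$$\mathrm{Var}[D_{N,N}]=Np+N(N-1)p\,p_{2,1}-N^2p^2.$$
The range of angles in Corollary 1 cannot be enlarged, since all the variances vanish at $\theta=0$ and $\theta=\pi$.

## 3 Size of the Variance Reduction

Section 2 does not depend on this section. Here we compute the angle in (3) to find how much variance is saved.

**Theorem 3.** *For $0<\theta<\pi$ and $d\ge2$,*
$$\frac{\sin^2\theta}{\pi^2(d-1)}\ \le\ -c\ \le\ \frac{\min(\theta,\pi-\theta)^2}{\pi^2(d-1)}.$$

*Proof.* As in Lemma 3, assume $\theta\le\pi/2$. If $d=2$, then on $\{X_1=1\}$ the vectors $Pa,Pb$ lie on a line and, by (2), point the same way. So (3) gives $c=-p^2$, and both bounds hold.

Let $d\ge3$. Let $z$ be the projection of $w_1$ onto $E=\mathrm{span}(a,b)$, and put $e=z/\|z\|$ and $\rho=\sqrt{1-\|z\|^2}$. The direction $e$ is uniform in $E$ and independent of $\rho$. Splitting $v_1$ along $E$ and $E^\perp$ shows that $\rho^2$ has the $\mathrm{Beta}(\frac{d-2}2,1)$ law. Thus $\Pr[\rho\le r]=r^{d-2}$ on $[0,1]$, and
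$$\mathbb E[1-\rho]=\frac1{d-1}.\tag{5}$$

Let $f\in E$ be a unit vector orthogonal to $e$. Then $Pf=f$, while $Pe$ is orthogonal to $f$ and has length $\rho$. Up to a null event, $X_1=1$ exactly when the line $\mathbb Rf$ passes between $a$ and $b$. Condition on this event, and choose the sign of $f$ so that $f$ lies between them. Then $\alpha=\theta_{a,f}$ is uniform on $(0,\theta)$ and independent of $\rho$, whose law is unchanged. Moreover,
$$a=f\cos\alpha\pm e\sin\alpha,\qquad b=f\cos(\theta-\alpha)\mp e\sin(\theta-\alpha).$$
Applying $P$ gives
$$\theta_{Pa,Pb}=\arctan(\rho\tan\alpha)+\arctan\big(\rho\tan(\theta-\alpha)\big).$$
Averaging (3) over $\alpha$ and $\rho$, we obtain
$$-c=p^2-\mathbb E[X_1X_2]=\frac2{\pi^2}\int_0^\theta\mathbb E\big[t-\arctan(\rho\tan t)\big]\,dt.\tag{6}$$

For $0<t<\pi/2$, the function $F(r)=\arctan(r\tan t)$ is concave on $[0,1]$, with $F(0)=0$, $F(1)=t$ and $F'(1)=\sin t\cos t$. It lies above its chord and below its tangent at $1$, so
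$$(1-\rho)\sin t\cos t\ \le\ t-F(\rho)\ \le\ (1-\rho)\,t.$$
Substituting into (6) and using (5) proves both bounds. $\square$

**Corollary 2.** *For $0<\theta<\pi$, the relative reduction $R=1-\mathrm{Var}[D_{N,K}]/\mathrm{Var}[D_{1,K}]$ satisfies*
$$\frac{N-1}{d-1}\cdot\frac{\sin^2\theta}{\theta(\pi-\theta)}\ \le\ R\ \le\ \frac{N-1}{d-1}\cdot\frac{\min(\theta,\pi-\theta)}{\max(\theta,\pi-\theta)}.$$

*Proof.* By (4), $R=-(N-1)c/(p(1-p))$. Apply Theorem 3. $\square$

The SIFT experiments of [4] use $d=128$ and depths up to $N=120$. At that depth the lower bound is about $32\%$ for $\theta=\pi/3$ and about $38\%$ for $\theta=\pi/2$. This is consistent with the reduction of over $30\%$ reported there.

## 4 Relations to Other Proofs

The algorithm and the theorem are due to Ji et al. [4], as is the reduction of the variance comparison to $\Pr[X_2=1\mid X_1=1]<p$. They obtain unbiasedness through projections distributed on Grassmann manifolds. Lemma 2 replaces that step with the classical invariance argument for Haar measure. The journal version [5] extends the result to $(0,\pi)$ and gives a lower bound on the reduction. We therefore claim neither the wider range nor the existence of a quantitative bound as new.

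Choromanski, Rowland and Weller [2, Theorem 4.3] prove the same variance inequality for the angular kernel. They also condition on the first direction and establish negative correlation. Their argument passes to adapted coordinates, in which the first row has $\chi$-distributed components, and studies the distorted law of the second row. They explain the distortion by an ellipse in the plane of the data [2, Section 5]. The calculation leading to (6) follows their picture, and we recall a similar arctangent integral in their appendix.

Lemma 3 needs no description of the distorted law. By (1), the random vector remains a standard Gaussian, and the whole comparison is contained in (2).

The supplement of [4] and the text of [5] were not available to us, and we have seen the appendix of [2] only in part. Our account of [5] is from memory of its abstract. We know of no earlier proof consisting only of (1) and (2), but cannot exclude that these steps occur within those arguments. Nor have we compared Theorem 3 with the bound in [5].

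## 5 Conclusion and Future Work

For data at a non-obtuse angle, a disagreement in the first bit leaves the projected data at a smaller angle, so a disagreement in the second bit is less likely. Together with symmetry, this proves the SBLSH variance theorem for all $d\ge2$ and all angles in $(0,\pi)$. The argument relies on full rotation invariance, and it would be interesting to find an analogue for fast structured rotations such as the Hadamard products studied in [2].
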